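\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}^{\Sigma}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for the Deterministic Approximation of
Regime-Switching Stochastic Game-Theoretic Riccati Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

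\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a convergence theorem of
Y.~Wang for regime-switching stochastic game-theoretic Riccati differential
equations with periodic coefficients. The assumptions are Wang's: convexity of
the cost for the minimizer, a stabilizing strategy with a bounded real property,
and stochastic detectability, the last with a misprint corrected. Under them, the
minimal solutions of a sequence of deterministic equations increase to the
stabilizing solution of the stochastic one. The assumptions supply two barriers,
and one Lyapunov function of a pair of trajectories shows that a solution between
the barriers is stabilizing. No existence or comparison theorem for Riccati
equations is quoted. The same argument shows that every iterate is stabilizing,
so no further detectability condition is needed at the individual steps.

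\noindent\textbf{Keywords:} Game-Theoretic Riccati Differential Equations;
Stabilizing Solutions; Deterministic Approximation; Lyapunov Functions
\end{abstract}

\section{Introduction}

Two opponents who steer a linear It\^o system with Markovian switching, and who
share a quadratic payoff over an infinite horizon, are led to a coupled system of
game-theoretic Riccati differential equations (GTRDEs). Their equilibrium
feedback comes from the stabilizing solution. No boundary value singles out this
solution, and the quadratic term of the equations is indefinite, so both its
existence and its computation need an argument.

Dragan, Aberkane and Morozan \cite{DAM} gave conditions for existence; see
\cite{AD20} for discrete time. One family of algorithms reduces game equations to
sign-definite ones \cite{LFAR,WangNested,WangMF}. Another freezes the noise and
switching terms at the previous iterate and solves a deterministic game equation.
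Dragan and Aberkane \cite{DA17} developed this deterministic approximation for
$H_\infty$ problems, and Wang \cite[Theorem~3.7]{Wang} proved its convergence for
regime-switching zero-sum games. Wang's proof takes four results from \cite{DAM}:
a comparison theorem, solvability on finite horizons, the existence of a minimal
solution, and the theorem that this solution is stabilizing. It also uses a
three-way characterization of the minimizer's strategy set $\cA$, based on the
stochastic Riccati theory of \cite{DMS}, and a special element of $\cA$ built
from the stabilizing solution.

This paper proves the theorem, including the existence of the stabilizing
solution, from It\^o's formula and elementary facts about ordinary differential
equations. An element of $\cA$ gives an upper barrier $Y\succeq0$, and
detectability gives a lower barrier $Z\preceq0$. The iterates increase and stay
below $Y$, so they converge to a solution $X$. The main difficulty is to show
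that $X$ is stabilizing. Let $x$ be its closed-loop state, and let $y$ be the
state obtained when the maximizer repeats the same control process while the
minimizer changes to the strategy from $\cA$. Then the nonnegative quantity
\[
y^\top(Y-X)y+(y-x)^\top(X-Z)(y-x)
\]
has drift at most $-\frac{\eps}{2}|x|^2$, which forces stability. The same two
barriers serve every deterministic subproblem. Hence the extra detectability
condition that \cite{Wang} imposes at step $h$ can be dropped. The detectability
assumption on the original system is misprinted in \cite{Wang}; we use the
corrected form (Remark~\ref{rem:misprint}) and show that a correction is
necessary.

Several ingredients are borrowed. The monotone construction follows
\cite{DA17,Wang}. The barriers are strict dissipation inequalities in the sense
of Willems \cite{Willems}, and the upper one is essentially the matrix inequality
of \cite[Proposition~3.5]{Wang}. They play the role of the uniform convexity and
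concavity assumed by Sun and Yong \cite{SY} for stable systems with constant
coefficients. The uniqueness argument is a continuous-time form of
\cite[Theorem~3.4]{AD20}. Adding a quadratic form in a state to one in an error
is familiar from observer-based $H_\infty$ control. Our contribution is the
stability argument of Proposition~\ref{prop:key} and the short proof that it
permits. We have not seen that argument elsewhere, although we know \cite{DAM}
and \cite{DA17} only through later accounts such as \cite{Wang}.

Section~\ref{sec:prelim} sets up the equations and the linear tools.
Section~\ref{sec:main} describes the algorithm and proves the theorem.
Section~\ref{sec:example} gives an example concerning the misprint.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

\begin{itemize}
\item Matrix functions depend on $(t,i)\in\mathbb{R}_+\times\{1,\dots,N\}$ and
are continuous in $t$. We usually omit the arguments. Inequalities hold for all
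$(t,i)$, with constants independent of $(t,i)$. \emph{Periodic} means
$\theta$-periodic in $t$, for a fixed $\theta>0$.
\item For symmetric $P$ we write $P[x]=x^\top Px$, and $\preceq$ is the order of
quadratic forms. The letters $P,U,V,X,Y,Z$ denote symmetric $n\times n$ matrix
functions.
\item $z=(x,u)=(x,u_1,u_2)\in\mathbb{R}^n\times\mathbb{R}^{m_1}\times
\mathbb{R}^{m_2}$ collects the state and the controls. Matrices are partitioned
accordingly.
\end{itemize}

\subsection{The Regime-Switching Stochastic Game-Theoretic Riccati Differential
Equations}

Let $\eta_t$ be a Markov chain on $\{1,\dots,N\}$ with generator $(q_{ij})$, and
let $(w_1,\dots,w_r)$ be an independent standard Brownian motion. The state
equation, with coefficients evaluated at $(t,\eta_t)$, is
\begin{equation}\label{eq:state}
dx=G_0z\,dt+\sum_{k=1}^rG_kz\,dw_k,\qquad
G_kz=A_kx+B_ku=A_kx+B_{k1}u_1+B_{k2}u_2 .
\end{equation}
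Player 1 maximizes and Player 2 minimizes $\E\int_0^\infty Q[z]\,dt$, where
$Q=\left(\begin{smallmatrix}M&L\\L^\top&R\end{smallmatrix}\right)$ is symmetric.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(1)] The functions $A_k,B_k,M,L,R$ are continuous and periodic.
\item[(2)] $q_{ij}\ge0$ for $i\ne j$, and $\sum_jq_{ij}=0$.
\item[(3)] $R_{22}\succ0$ and $M-L_2R_{22}^{-1}L_2^\top\succeq0$. Equivalently,
$R_{22}\succ0$ and $Q[x,0,u_2]\ge0$ for all $x,u_2$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Put $\hat A=A_0+\frac12q_{ii}I$ and
\[
\Pi(U)[z]=\sum_{j\ne i}q_{ij}U(t,j)[x]+\sum_{k=1}^rU[G_kz],\qquad
Q_U=\begin{pmatrix}M_U&L_U\\L_U^\top&R_U\end{pmatrix}=Q+\Pi(U).
\]
The map $\Pi$ is linear and preserves order. When
$R_U=R+\sum_{k=1}^rB_k^\top UB_k$ is invertible, put
\begin{align*}
\cG_U(X)&=\hat A^\top X+X\hat A+M_U-(XB_0+L_U)R_U^{-1}(XB_0+L_U)^\top,\\
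F_U(X)&=-R_U^{-1}(XB_0+L_U)^\top .
\end{align*}
The stochastic GTRDEs and their sign condition are
\begin{gather}
\dot X+\cG_X(X)=0,\qquad t\ge0,\label{eq:gtrde}\\
R_X\text{ has $m_1$ negative and $m_2$ positive eigenvalues.}\label{eq:sign}
\end{gather}

\subsection{Some Useful Preliminary Results}

\begin{definition}
A tuple $(S_0,\dots,S_r)$ is \emph{stable} if there are $\alpha,\beta>0$ such
that the solution of $dx=S_0x\,dt+\sum_{k=1}^rS_kx\,dw_k$, started from any
$x(s)=\xi$ and $\eta_s=i$, satisfies
$\E|x(t)|^2\le\beta e^{-\alpha(t-s)}|\xi|^2$ for $t\ge s$. A solution $X$ of
\eqref{eq:gtrde} is \emph{stabilizing} if $\inf|\det R_X|>0$ and
$(A_k+B_kF_X(X))_{0\le k\le r}$ is stable.
\end{definition}

\begin{definition}\label{def:detect}
Let $A_k^{(0)}=A_k-B_{k2}R_{22}^{-1}L_2^\top$ for $0\le k\le r$. The problem is
\emph{detectable} if there are $C$ with $C^\top C=M-L_2R_{22}^{-1}L_2^\top$ and a
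periodic $\Theta$ such that $(A_0^{(0)}+\Theta C,A_1^{(0)},\dots,A_r^{(0)})$ is
stable.
\end{definition}

Substituting $u_2=Kx+Wu_1$ in \eqref{eq:state} and in $Q[z]$ gives a problem with
the single control $u_1$ and the coefficients $A_k+B_{k2}K$ and $B_{k1}+B_{k2}W$.

\begin{definition}\label{def:A}
The set $\cA$ consists of the periodic pairs $(K,W)$ such that
\begin{enumerate}
\item[(1)] $(A_k+B_{k2}K)_{0\le k\le r}$ is stable;
\item[(2)] equation \eqref{eq:gtrde} for this one-player problem has a bounded
stabilizing solution $\tilde Y$ whose control weight $\tilde R$, given by
$\tilde R[u_1]=R_{\tilde Y}[u_1,Wu_1]$, satisfies $\tilde R\preceq0$.
\end{enumerate}
\end{definition}

We use two identities. A \emph{trajectory} is a process $z=(x,u)$ that solves
\eqref{eq:state} from some $x(s)=\xi$, $\eta_s=i$, with $u$ progressively
measurable and $\E\int_s^t|u|^2\,d\sigma<\infty$ for all $t$. For $X$ of class
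$C^1$, It\^o's formula along a trajectory reads
\begin{equation}\label{eq:ito}
\E\,X(t,\eta_t)[x(t)]-X(s,i)[\xi]=\E\int_s^t\cD_X[z]\,d\sigma ,
\end{equation}
where the \emph{drift} of $X[x]$ is
\[
\cD_X[z]=\dot X[x]+2x^\top XG_0z+\sum_{k=1}^rX[G_kz]+\sum_{j=1}^Nq_{ij}X(t,j)[x].
\]
Define the symmetric matrices
\begin{equation}\label{eq:H}
\cH_X=\cD_X+Q,\qquad \cH_X^U=\cH_X+\Pi(U-X).
\end{equation}
Thus $\cH_X^U[z]=\dot X[x]+2x^\top X(\hat Ax+B_0u)+Q_U[z]$. When $R_U$ is
invertible, completing the square gives
\begin{equation}\label{eq:square}
\cH_X^U[z]=\bigl(\dot X+\cG_U(X)\bigr)[x]+R_U\bigl[u-F_U(X)x\bigr].
\end{equation}

We also need the classical Lyapunov--Datko criterion (see
\cite[Chapter~3]{DMS}). Its proof is included for completeness.

\begin{lemma}\label{lem:lyap}
A bounded tuple $(S_0,\dots,S_r)$ is stable if and only if its solutions satisfy
$\E\int_s^\infty|x|^2dt\le c|\xi|^2$ with $c$ independent of $(s,i,\xi)$. In that
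case there is a bounded $P\succeq0$ with
\begin{equation}\label{eq:lyap}
\dot P+S_0^\top P+PS_0+\sum_{k=1}^rS_k^\top PS_k+\sum_{j=1}^Nq_{ij}P(t,j)=-I .
\end{equation}
\end{lemma}

\begin{proof}
Stability clearly gives the bound. Assume the bound. By It\^o's formula, the
solution of the linear equation \eqref{eq:lyap} that vanishes at time $\tau$ is
$P_\tau(s,i)[\xi]=\E\int_s^\tau|x|^2dt$. As $\tau\to\infty$ it increases to a
bounded $P\succeq0$, which solves \eqref{eq:lyap} by dominated convergence in the
integrated equation. For small $\delta>0$, replacing $P$ by the uniformly
positive $P+\delta I$ leaves the left side of \eqref{eq:lyap} at most
$-\frac12I$. It\^o's formula and Gronwall's inequality then give stability.
\end{proof}

\section{The Main Results}\label{sec:main}

\subsection{Algorithm Design}

For a given $U$, consider the \emph{frozen equation}
\begin{equation}\label{eq:frozen}
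\dot X+\cG_U(X)=0,\qquad t\ge0 .
\end{equation}
The algorithm of \cite{Wang} starts from $X^{(0)}=0$. For $h\ge1$ it takes as
$X^{(h)}$ the minimal positive semidefinite solution of \eqref{eq:frozen} with
$U=X^{(h-1)}$.

In each regime $i$, equation \eqref{eq:frozen} is the instance of
\eqref{eq:gtrde} with one regime, no noise, and data $(\hat A,B_0,Q_U)$. We call
this the \emph{frozen problem}. Its matrix $\cH_X$ is $\cH_X^U$. If $U\succeq0$
is periodic, then it satisfies Assumption~\ref{ass}, because $Q_U\succeq Q$. The
definitions above and the results below therefore apply to it too.

\subsection{Convergence of the Iterative Sequence}

\begin{definition}
A bounded $C^1$ function $Y$ is an \emph{upper barrier} if, for some bounded
$K,W$ and some $\eps>0$,
\begin{equation}\label{eq:upper}
\cH_Y[x,u_1,Kx+Wu_1]\le-\eps\bigl(|x|^2+|u_1|^2\bigr)\quad\text{for all }x,u_1 .
\end{equation}
A bounded $C^1$ function $Z$ is a \emph{lower barrier} if, for some $\eps>0$,
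\begin{equation}\label{eq:lower}
\cH_Z[x,0,u_2]\ge\eps|x|^2\quad\text{for all }x,u_2 .
\end{equation}
\end{definition}

The first proposition is the central step.

\begin{proposition}\label{prop:key}
Let $X$ solve \eqref{eq:gtrde} with $\inf|\det R_X|>0$, and suppose that
$Z\preceq X\preceq Y$ for a lower barrier $Z$ and an upper barrier $Y$. Then $X$
is stabilizing, and it is the only bounded stabilizing solution.
\end{proposition}

\begin{proof}
The gain $F=F_X(X)$ is bounded. By \eqref{eq:square} with $U=X$ we have
$\cH_X[x,u]=R_X[u-Fx]$. Hence the closed-loop trajectory $z=(x,Fx)=(x,u_1,u_2)$,
started from $x(s)=\xi$, $\eta_s=i$, lies in the kernel of $\cH_X$:
\begin{equation}\label{eq:kernel}
\cH_Xz=0 .
\end{equation}
Let $\zeta=(y,u_1,Ky+Wu_1)$ be the trajectory with $y(s)=\xi$ and the \emph{same}
process $u_1$. By linearity $\zeta-z$ is a trajectory, and its $u_1$-component is
zero. Consider
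\[
\psi=(Y-X)[y]+(X-Z)[y-x]\ge0 .
\]
Since $\cD_{Y-X}=\cH_Y-\cH_X$ and $\cD_{X-Z}=\cH_X-\cH_Z$, the drift of $\psi$ is
\[
\cH_Y[\zeta]-\cH_X[\zeta]+\cH_X[\zeta-z]-\cH_Z[\zeta-z].
\]
The middle terms cancel by \eqref{eq:kernel}. By \eqref{eq:upper} and
\eqref{eq:lower}, with a common $\eps$, the rest is at most
$-\eps|y|^2-\eps|y-x|^2\le-\frac\eps2|x|^2$. As $\psi\ge0$, formula
\eqref{eq:ito} gives
\[
\frac\eps2\,\E\int_s^t|x|^2\,d\sigma\le\psi(s)=(Y-X)(s,i)[\xi]\le c|\xi|^2
\qquad(t\ge s).
\]
By Lemma~\ref{lem:lyap}, $X$ is stabilizing.

Let $X'$ be any bounded stabilizing solution, and let $z'=(x',u')$ be its
closed-loop trajectory from the same initial data. By polarization of
\eqref{eq:ito}, the drift of $x^\top(X-X')x'$ is $z^\top(\cH_X-\cH_{X'})z'$. This
vanishes by \eqref{eq:kernel} for $X$ and for $X'$. So $(X-X')(s,i)[\xi]$ equals
$\E\,x(t)^\top(X-X')(t,\eta_t)x'(t)$, which tends to $0$ as $t\to\infty$. Thus
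$X'=X$.
\end{proof}

Next we obtain the barriers from the hypotheses.

\begin{proposition}\label{prop:barriers}\leavevmode
\begin{enumerate}
\item[(i)] If $\cA$ is non-empty, there is an upper barrier $Y\succeq0$.
\item[(ii)] If the problem is detectable, there is a lower barrier $Z\preceq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we write $G_kz=S_kx+E_ke$ for $0\le k\le r$, with a bounded stable
tuple $(S_k)$, bounded matrices $E_k$, and a vector $e$. For $P$ as in
\eqref{eq:lyap} we then have $\cD_P[z]=-|x|^2+O(|x||e|+|e|^2)$, so
\begin{equation}\label{eq:iss}
\cD_P[z]\le-\tfrac12|x|^2+c|e|^2 .
\end{equation}

(i) Take $K,W,\tilde Y,\tilde R$ from Definition~\ref{def:A}, and let $\tilde F$
be the gain of $\tilde Y$ in the one-player problem. The matrix
$\tilde R\preceq0$ is bounded and $\inf|\det\tilde R|>0$. So
$\tilde R\preceq-\mu I$ for some $\mu>0$, and $\tilde F$ is bounded. For
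$z=(x,u_1,Kx+Wu_1)$ and $e=u_1-\tilde Fx$, identity \eqref{eq:square} for the
one-player problem gives
\[
\cH_{\tilde Y}[z]=\tilde R[e]\le-\mu|e|^2 .
\]
When $u_1=0$ this implies $\cD_{\tilde Y}[z]\le-Q[z]\le0$. The trajectories with
$u=(0,Kx)$ decay in mean square, so \eqref{eq:ito} with $t\to\infty$ yields
$\tilde Y\succeq0$. For general $u_1$, \eqref{eq:iss} holds with $(S_k)$ the
closed loop of $\tilde Y$ and $E_k=B_{k1}+B_{k2}W$. For small $\delta>0$, the
function $Y=\tilde Y+\delta P\succeq0$ therefore satisfies
\[
\cH_Y[z]=\cH_{\tilde Y}[z]+\delta\cD_P[z]\le-\tfrac\delta2|x|^2-\tfrac\mu2|e|^2 .
\]
This gives \eqref{eq:upper}, since $u_1=e+\tilde Fx$.

(ii) For $z=(x,0,u_2)$ put $v=u_2+R_{22}^{-1}L_2^\top x$ and $e=(Cx,v)$. Then
$Q[z]=|Cx|^2+R_{22}[v]\ge\mu|e|^2$ for some $\mu>0$, and
\[
G_0z=(A_0^{(0)}+\Theta C)x-\Theta Cx+B_{02}v,\qquad
G_kz=A_k^{(0)}x+B_{k2}v\quad(k\ge1).
\]
So \eqref{eq:iss} holds with the stable tuple of Definition~\ref{def:detect}. For
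small $\delta>0$, the function $Z=-\delta P$ satisfies
$\cH_Z[z]=Q[z]-\delta\cD_P[z]\ge\frac\delta2|x|^2$.
\end{proof}

The last proposition describes one step of the algorithm.

\begin{proposition}\label{prop:step}
Let $Y\succeq0$ be an upper barrier, and let $\cU$ be the set of continuous
periodic $U$ with $0\preceq U\preceq Y$.
\begin{enumerate}
\item[(i)] Every $U\in\cU$ satisfies \eqref{eq:sign}, and
$|\det R_U|\ge\kappa>0$ with $\kappa$ independent of $U$.
\item[(ii)] For $U\in\cU$, equation \eqref{eq:frozen} has a least positive
semidefinite solution $\cT(U)$. The map $\cT$ sends $\cU$ into $\cU$ and
preserves order.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The $(2,2)$ block of $R_U$ is at least $R_{22}\succeq\mu I$, for some
$\mu>0$. Its Schur complement is at most $-\eps I$, because \eqref{eq:upper} at
$x=0$ gives
\[
\min_{u_2}R_U[u_1,u_2]\le R_Y[u_1,Wu_1]\le-\eps|u_1|^2 .
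\]
This proves (i) with $\kappa=\eps^{m_1}\mu^{m_2}$.

(ii) The same bounds give $\max_{u_1}\min_{u_2}R_U[u]=0$. Translating $u$ in
\eqref{eq:square}, we obtain
\[
\bigl(\dot X+\cG_U(X)\bigr)[x]=\max_{u_1}\min_{u_2}\cH^U_X[x,u_1,u_2].
\]
For $U\preceq U'$ in $\cU$ it follows that
\begin{equation}\label{eq:three}
\cG_U(0)\succeq0,\qquad \dot Y+\cG_U(Y)\preceq0,\qquad
\cG_U(X)\preceq\cG_{U'}(X).
\end{equation}
For the first inequality take $u_1=0$ and use $\cH^U_0=Q_U\succeq Q$. For the
second take $u_2=Kx+Wu_1$ and use $\cH^U_Y\preceq\cH_Y$. For the third use
$\cH^U_X\preceq\cH^{U'}_X$.

Suppose that $\dot X_2+\cG_U(X_2)\preceq\dot X_1+\cG_U(X_1)$ on $[s,\tau]$ and
$X_1(\tau)\preceq X_2(\tau)$. Then $X_1\preceq X_2$ on $[s,\tau]$. Indeed, with
$\Delta=X_2-X_1$ and $\Gamma=\hat A+B_0F_U\bigl(\frac12(X_1+X_2)\bigr)$ we have
$\cG_U(X_2)-\cG_U(X_1)=\Gamma^\top\Delta+\Delta\Gamma$. So $\Phi^\top\Delta\Phi$
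is nonincreasing for a fundamental matrix $\Phi$ of $\dot\Phi=\Gamma\Phi$.

Let $X_\tau$ solve \eqref{eq:frozen} backward from $X_\tau(\tau)=0$. By this
comparison and \eqref{eq:three}, $0\preceq X_\tau\preceq Y$ as long as $X_\tau$
exists, so it exists on $[0,\tau]$. Comparison also shows that $X_\tau$ increases
with $\tau$, since $X_{\tau'}(\tau)\succeq0$ for $\tau'>\tau$. By dominated
convergence in the integrated equation, $\cT(U)=\lim_{\tau\to\infty}X_\tau$
solves \eqref{eq:frozen}. It is periodic because
$X_{\tau+\theta}(t+\theta)=X_\tau(t)$, so it lies in $\cU$.

Finally, any $V\succeq0$ with $\dot V+\cG_U(V)\preceq0$ on $\mathbb{R}_+$
dominates every $X_\tau$, and hence $\cT(U)$. Taking for $V$ a positive
semidefinite solution proves minimality. Taking $V=\cT(U')$, which
\eqref{eq:three} permits, proves $\cT(U)\preceq\cT(U')$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem~3.7]{Wang}}]\label{thm:main}
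Suppose that Assumption~\ref{ass} holds, that $\cA$ is non-empty, and that the
problem is detectable in the sense of Definition~\ref{def:detect}. Then
\eqref{eq:gtrde} has exactly one bounded stabilizing solution $\tilde X$. It is
periodic and satisfies \eqref{eq:sign}. Moreover:
\begin{enumerate}
\item For every $h\ge1$, equation \eqref{eq:frozen} with $U=X^{(h-1)}$ has a
least positive semidefinite solution $X^{(h)}$. Both $X^{(h-1)}$ and $X^{(h)}$
satisfy \eqref{eq:sign}, and
\begin{itemize}
\item[$(a_h)$] $X^{(h)}$ is periodic;
\item[$(b_h)$] $X^{(h)}$ is the unique bounded stabilizing solution of that
equation;
\item[$(c_h)$] $0=X^{(0)}\preceq\dots\preceq X^{(h-1)}\preceq X^{(h)}
\preceq\tilde X$.
\end{itemize}
\item $X^{(h)}(t,i)\to\tilde X(t,i)$ as $h\to\infty$, uniformly in $(t,i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Y\succeq0$ from Proposition~\ref{prop:barriers}(i). By
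Proposition~\ref{prop:step}, the iterates $X^{(h)}=\cT^h(0)$ are well defined,
lie in $\cU$, and satisfy \eqref{eq:sign}. Since $0\preceq\cT(0)$ and $\cT$
preserves order, they increase to a limit $\tilde X\preceq Y$. As
$|\det R_{X^{(h)}}|\ge\kappa$, the functions $\cG_{X^{(h-1)}}(X^{(h)})$ converge
pointwise and boundedly to $\cG_{\tilde X}(\tilde X)$. Passing to the limit in
the integrated equation shows that $\tilde X$ is continuous and solves
\eqref{eq:gtrde}. So $\tilde X\in\cU$, and it satisfies \eqref{eq:sign}. The
convergence is uniform by Dini's theorem on $[0,\theta]$.

Now take $Z\preceq0$ from Proposition~\ref{prop:barriers}(ii). Since
$Z\preceq\tilde X\preceq Y$, Proposition~\ref{prop:key} shows that $\tilde X$ is
the unique bounded stabilizing solution. For $U=X^{(h-1)}$ we have
$Z\preceq U\preceq Y$, so \eqref{eq:H} gives $\cH^U_Y\preceq\cH_Y$ and
$\cH^U_Z\succeq\cH_Z$. Thus $Y$ and $Z$ are also barriers for the frozen problem.
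Since $Z\preceq X^{(h)}\preceq Y$, Proposition~\ref{prop:key} applied to that
problem gives $(b_h)$.
\end{proof}

\begin{remark}\label{rem:without}
The first paragraph of the proof does not use detectability. Without it, the
iterates are still well defined and periodic, and they increase uniformly to a
periodic solution of \eqref{eq:gtrde}--\eqref{eq:sign}. In \cite{Wang}, $(b_h)$
is asserted only when the frozen problem at step $h$ is detectable. This
conditional form also holds without detectability of the original problem: apply
Proposition~\ref{prop:barriers}(ii) to the frozen problem to obtain its lower
barrier.
\end{remark}

\begin{remark}\label{rem:misprint}
In \cite[Theorem~3.7]{Wang}, the matrix $A_0^{(0)}$ is printed with $\hat A$ in
place of $A_0$. This agrees with Definition~\ref{def:detect} if $\hat A$ is
paired with the off-diagonal rates $q_{ij}$ only, as it is in the Lyapunov
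operators elsewhere in that paper. If $\hat A$ is instead used as the drift of a
system driven by the chain, then $q_{ii}$ is counted twice. Under that literal
reading, Remark~\ref{rem:without} still gives all the assertions of the theorem
with $\tilde X$ taken to be the limit of the iterates. The remaining assertion,
that this limit is stabilizing, is then false, as the next section shows.
\end{remark}

\section{A Numerical Example}\label{sec:example}

Let $n=m_1=m_2=1$, $N=2$ and $q_{12}=q_{21}=1$. In both regimes take
\[
A_0=\tfrac14,\qquad B_{01}=0,\qquad B_{02}=1,\qquad
R=\operatorname{diag}(-1,1),
\]
and let $M$, $L$ and all noise coefficients vanish. Assumption~\ref{ass} holds.
The pair $(K,W)=(-1,0)$ lies in $\cA$, with $A_0+B_{02}K=-\frac34$,
$\tilde Y=\frac23$, $\tilde R=-1$ and $\tilde F=0$. Since $\hat A=-\frac14$, the
literal detectability condition of Remark~\ref{rem:misprint} holds with
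$C=\Theta=0$.

Zero solves \eqref{eq:frozen} with $U=0$, so every iterate is zero. For constant
$X$ equal in the two regimes, \eqref{eq:gtrde} reads $\frac12X-X^2=0$. The root
$X=\frac12$ is stabilizing, with closed-loop drift $-\frac14$. The limit $X=0$ of
the iterates has closed-loop drift $\frac14$ and is not. Detectability must
therefore be required with $A_0$, as in Definition~\ref{def:detect}, which
excludes this example.

\end{document}
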